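# Causal fairness under unobserved confounding in arbitrary graphs: A sensitivity calculus with matching bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that passes a causal fairness audit can still be unfair if the audit overlooked a confounder. The possible size of this error is understood only for a few graphs. We determine its order for every acyclic graph, under a positivity and slack condition. Each hidden confounder has its own sensitivity parameters, mediators may be continuous, and mediator–outcome confounding is allowed. First, we show that the identified set lies between two boxes whose side lengths can be read off the graph. This yields upper and lower bounds of the same order for path-specific effects. It also yields a weakest-link rule: delete confounders from weakest to strongest until a distribution becomes identifiable, and the last strength deleted is, up to constants, the diameter of its identified set. Second, for discrete variables, we show that the exact leading term of the sharp bounds is the value of a linear program. Third, we characterize all predictors whose fairness can be certified, and we give a convex program for approximate fairness.

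## 1 Introduction

Predictions inform decisions on loans, jobs and bail, and those affected are entitled to ask why the predictions differ between groups. Causal fairness answers by splitting a disparity into effects along the paths of a causal graph (Nabi & Shpitser, 2018; Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024). Unrecorded confounders can make these effects unidentifiable. Schröder et al. (2024) asked how far the effects can then move, and how to train a predictor that stays fair. They treat one graph, with discrete mediators and with confounders that all act on the sensitive attribute.

Other graphs behave in ways that this case does not reveal. Suppose that group membership affects education, which affects a credit score. One hidden variable confounds group and education with strength $\gamma_1$. Another confounds group and score with strength $\gamma_2$. The indirect effect of a typical predictor is then uncertain to order $\gamma_1$. For a predictor that uses only a suitable residual of the score, the order is $\min\{\gamma_1,\gamma_2\}$. In other graphs it can be $\gamma_1\gamma_2$. An auditor needs a rule that produces such answers, and a proof that no analysis can improve on them.

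**Our paper:** We give this rule for all graphs. There are three contributions.

1. We *bound causal fairness effects from both sides*. The inner bounds come from causal models that reproduce the observed distribution exactly and respect every sensitivity constraint. The constants are uniform in the sensitivity parameters, even when these have different orders of magnitude (Theorems 1 and 2, Corollary 1).
2. We *compute the exact leading term* of the sharp bounds for discrete variables (Theorem 3).
3. We *characterize the certifiably fair predictors* by linear equations that involve only the observed distribution (Theorem 4).

## 2 Related work

**Sensitivity of fairness:** Kilbertus et al. (2019) study counterfactual fairness in additive noise models. Wu et al. (2019) and Fawkes et al. (2024) bound fairness measures numerically for discrete variables. Kichutkin & Marx (2026) classify the fair linear predictors in the Standard Fairness Model and study their robustness.

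**Sensitivity models:** We build on the models of Rosenbaum (1987) and Tan (2006). Sharp bounds have been derived design by design: for a single treatment (Dorn & Guo, 2023), mediation (Ding & VanderWeele, 2016; Frauen et al., 2023; Ohnishi & Li, 2026), longitudinal studies (Tan, 2023), and instruments (Olivas-Martinez & Tchetgen Tchetgen, 2026).

**General graphs:** Identifiability has complete graphical criteria (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Shpitser, 2013). These do not say how large an identified set is. For discrete variables, sharp bounds solve polynomial programs (Zhang et al., 2022; Duarte et al., 2024), which reduce to linear programs only in special cases (Bellot, 2026). Schulman & Srivastava (2016) treat weak edges as perturbations and study the condition number of identification. Our outer bound uses their argument.

**Geometry of hidden-variable models:** Evans (2018) finds the dimension of the set of discrete observed distributions by perturbing mechanisms along connected sets. That idea underlies our Lemma 4, and his Lemma 3.7 (arXiv version) is a discrete precursor of our Lemma 3. Our coordinates $q_S$ adapt the head–tail parameters of Evans & Richardson (2019).

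**Research gap:** We know of no result that gives the order of the sharp bounds in a general graph. The difficult half is the inner bound. One must move the counterfactual distributions while keeping the observed one fixed, and the necessary corrections must fit within the budgets of much weaker confounders.

## 3 Setup

**Notation:** The observed variables form a directed acyclic graph (DAG) on a set $V$ of size $n$. The sensitive attribute $A\in V$ has a finite state space $\mathcal X_A$. Each variable $i$ has a reference probability measure $\mu_i$, which is either uniform on at least two points or atomless on a standard Borel space. We write $x$ for a value of $V\setminus\{A\}$ and $\mu$ for the corresponding product measure.

Put $\mathrm{fam}(i)=(\{i\}\cup\mathrm{pa}(i))\setminus\{A\}$ and $\mathrm{fam}(S)=\bigcup_{i\in S}\mathrm{fam}(i)$. The *heads* $H(S)$ are the vertices of $S$ with no child in $S$. To *center* a function in $i$ is to subtract its integral over $x_i$. A function is *admissible for $S$* if it is bounded, depends only on $x_{\mathrm{fam}(S)}$, and is centered in every head of $S$ other than $A$.

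**Definition 1 (SCM).** A graph $G$ consists of the DAG, finitely many hidden causes $e$, and a set $\mathcal R$ of *hidden arrows* $r=(e,i)$ with $i\in V$. A structural causal model (SCM) on $G$ consists of independent variables $U_e$ and conditional densities $k_i\le K$ with respect to $\mu_i$. Variable $i$ is drawn from $k_i$, given its observed and hidden parents, using private noise.

For finite state spaces we take $K=\max_i|\mathcal X_i|$, which is no restriction.

**Causal fairness:** Let $N=\{A\}\cup\mathrm{ch}(A)$. A *world* $\omega\in\mathcal X_A^N$ specifies the natural value $\omega_A$ of $A$ and the value $\omega_i$ shown to each child $i$. This is an edge intervention in the sense of Shpitser & Tchetgen Tchetgen (2016). Let $k_i^\omega$ be $k_i$ with these values inserted, and define

$$Q_B^\omega(x)=\mathbb E\prod_{i\in B}k_i^\omega(x,U),\qquad B\subseteq V.\tag{1}$$

This is the density of $B$ in world $\omega$ when all other variables are set by intervention. For $\omega\equiv a$, the function $Q_V^\omega$ is the observed density $p(a,x)$. An *effect* is a functional

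$$\Phi=\sum_{B,\omega}\int f_{B,\omega}\,Q_B^\omega\,d\mu,\qquad f_{B,\omega}\in L^1(\mu),\tag{2}$$

where the $f_{B,\omega}$ may depend on $p$. For example, the nested counterfactual $P(y_{a_1,m_{a_0}}\mid a)$ uses the world $(\omega_A,\omega_M,\omega_Y)=(a,a_0,a_1)$. So (2) covers the counterfactual direct, indirect and spurious effects (DE, IE, SE) of an outcome or a predictor. It also covers total effects and natural direct and indirect effects.

**Our aim:** We seek the supremum $\Phi^+$ and infimum $\Phi^-$ of $\Phi$ over all *compatible* SCMs, that is, those that generate $p$ and obey a sensitivity model.

## 4 Bounds for causal fairness in arbitrary graphs

After fixing the sensitivity model, we proceed in three steps. We express all effects in suitable coordinates, find the range of these coordinates, and then refine the result for weak confounding.

### 4.1 Setting: Sensitivity models on a graph

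Each hidden arrow has a parameter $\Gamma_r\in(1,\infty]$ and a *strength* $\gamma_r=\min\{1,\log\Gamma_r\}$. The value $\infty$ imposes no constraint. To *cut* the arrow $(e,i)$ is to feed $k_i$ its own independent copy of $U_e$ (Janzing et al., 2013). A superscript $D\subseteq\mathcal R$ marks quantities computed after cutting all arrows in $D$.

**Definition 2 (Sensitivity models).** The *marginal model* requires, for all $r,D,B,\omega,x$,

$$\Gamma_r^{-1}Q_B^{\omega,D}\le Q_B^{\omega,D\cup r}\le\Gamma_r\,Q_B^{\omega,D}.\tag{3}$$

The *latent model* has $\Gamma_r=\infty$ unless $r$ points into $A$. It requires that changing $u_e$ alone changes $k_A$ by a factor of at most $\Gamma_{(e,A)}$.

For one confounder of $A$ and $Y$, condition (3) reads $\Gamma^{-1}\le P(A=b\mid Y_a)/P(A=b)\le\Gamma$. This is the marginal sensitivity model in ratio form (Tan, 2006; Jesson et al., 2022). The latent model is the ratio form of Rosenbaum's model, and it implies (3). All results except Theorem 3 hold in both models.

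**Remark 1.** Schröder et al. (2024) constrain each confounder after averaging over the others. In their graph, the latent model with $\Gamma$ implies their constraint with $\Gamma^2$, so our inner bounds apply to it. Outer bounds that vanish as $\Gamma\to1$ need more than the averaged constraint. Indeed, let $A=U_1\oplus U_2$ and $M=U_1$ for fair bits $U_1,U_2$, and let $U_2$ act on $Y$. Each bit is independent of $A$. Yet under $\mathrm{do}(A=1)$, the mechanism of $Y$ receives a never-observed input with probability $1/2$.

**Assumption 1 (Anchor).** For some $\eta\in(0,1)$, there is an SCM that generates $p$, has $\eta\le k_i\le K-\eta$, and obeys the sensitivity model with parameters $\Gamma_r^{1-\eta}$.

We fix one such SCM and call it the *anchor*. It need not be the true model. If $p$ factorizes along the DAG with conditional densities in $[\eta,K-\eta]$, then the SCM that ignores all hidden causes is an anchor for every $\Gamma$.

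The constants $c,C>0$ below depend only on $G$, $|\mathcal X_A|$, $K$ and $\eta$, and may change from line to line. They do not otherwise depend on $\Gamma$, $p$, the effect, or the state spaces.

### 4.2 Coordinates for counterfactual distributions (Step 1)

Call two vertices adjacent if they share a hidden parent. *Connected* sets and *components* of a set refer to this adjacency. A vertex is *removable* from $B$ if it has no child in its own component of $B$. A set is *reachable* if it can be obtained from $V$ by successive removals.

For $t\in[0,1]$, let $G_t$ retain only the hidden arrows with $\gamma_r>t$. Thus $G_0=G$, and $G_1$ has no confounding. Define

$$w_S=\min\{t:S\text{ is disconnected in }G_t\},\qquad v_S=\min\{t:S\text{ is reachable in }G_t\},$$

with $w_S=1$ for singletons. Both thresholds can be computed in polynomial time.

Let $\kappa_S^\omega(x)$ be the joint cumulant of the random variables $k_i^\omega(x,U)-1$, $i\in S$, and let

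$$q_S^\omega=\mathbb E\prod_{h\in H(S)}(k_h^\omega-1)\prod_{i\in S\setminus H(S)}k_i^\omega .$$

Both depend on $\omega$ only through its *pattern* on $S\cap N$. If $A\in S$, the cumulants obey the *sum rule* $\sum_{\omega_A}\kappa_S^\omega=0$. We therefore discard one value of $\omega_A$ for each choice of the rest of the pattern. If $S$ contains a child of $A$, we choose it so that the discarded pattern is not constant.

**Definition 3 (Cells).** A *cell* $\sigma=(S,\omega)$ consists of a set $S$ that is connected in $G$ and a retained pattern. It is *protected* if the pattern is constant (or empty) and $v_S<w_S$. Its *coordinate* and *side length* are

$$(\theta_\sigma,\tau_\sigma)=\begin{cases}(q_S^\omega,\ v_S)&\text{if $\sigma$ is protected},\\(\kappa_S^\omega,\ w_S)&\text{otherwise}.\end{cases}$$

A *packing* of $B$ is a possibly empty family of disjoint nonempty subsets of $B$.

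**Lemma 1.** *The functions $\kappa_S^\omega$ and $q_S^\omega$ are admissible for $S$, and $\kappa_S^\omega=0$ for disconnected $S$. Moreover,*

$$Q_B^\omega=\sum_{\pi\text{ packs }B}\ \prod_{S\in\pi}\kappa_S^\omega,\qquad q_B^\omega=\sum_{\substack{\pi\text{ packs }B\\ \pi\text{ covers }H(B)}}\ \prod_{S\in\pi}\kappa_S^\omega.\tag{4}$$

*Hence $Q_B^\omega(x)=P_B^\omega(\theta(x))$ for a polynomial $P_B^\omega$ whose monomials are products over cells with disjoint vertex sets inside $B$.*

*Proof.* See Supplement A.1. ∎

### 4.3 Matching bounds on causal fairness (Step 2)

For a function $g$ attached to a set $S$, let $\|g\|_\otimes$ be the infimum of $(\sum_j|\lambda_j|^{1/n})^n$ over all expansions $g=\sum_j\lambda_j\prod_{i\in S}\phi_{ij}(x_{\mathrm{fam}(i)})$ with $|\phi_{ij}|\le1$. On finite state spaces, this is equivalent to the supremum norm. From now on, $\theta$ denotes the coordinates of the anchor.

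**Theorem 1 (The identified set lies between two boxes).** *Under Assumption 1:*

1. *The coordinates $\theta'$ of every compatible SCM satisfy $|\theta'_\sigma-\theta_\sigma|\le C\tau_\sigma$ almost everywhere, for all cells $\sigma$.*
2. *For all admissible functions $\delta_\sigma$ with $\|\delta_\sigma\|_\otimes\le c\tau_\sigma$, some compatible SCM has coordinates $\theta+\delta$.*

*Proof.* See Supplements A.2–A.4. For the second part, we first show that the prescribed coordinates preserve $p$ and change each $\kappa_S$ only at scale $w_S$. We then realize these changes by random signs carried on arrows of strength at least $w_S$. ∎

Let $\mathcal F$ be a nonempty family of cells with disjoint vertex sets, and let $F$ be their union. Put

$$\tau_{\mathcal F}=\prod_{\sigma\in\mathcal F}\tau_\sigma,\qquad g_{\mathcal F}=\Pi_F\sum_{B,\omega}f_{B,\omega}\,\partial_{\mathcal F}P_B^\omega(\theta).\tag{5}$$

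Here $\partial_{\mathcal F}$ differentiates once in each coordinate of $\mathcal F$. The operator $\Pi_F$ integrates out the variables outside $\mathrm{fam}(F)$ and centers in $H(F)\setminus\{A\}$. Finally, define

$$\|g_{\mathcal F}\|_\square=\sup_{|\phi_i|\le1}\int g_{\mathcal F}\prod_{i\in F}\phi_i(x_{\mathrm{fam}(i)})\,d\mu .$$

**Theorem 2 (Matching bounds).** *Under Assumption 1, let $\Phi_0$ be the value of an effect at the anchor. Then*

$$c\sum_{\mathcal F}\tau_{\mathcal F}\|g_{\mathcal F}\|_\square\ \le\ |\Phi^\pm-\Phi_0|\ \le\ C\sum_{\mathcal F}\tau_{\mathcal F}\|g_{\mathcal F}\|_1 .\tag{6}$$

*The two norms always vanish together, and they are equivalent on finite state spaces. They are equal if $\mathrm{fam}(i)=\mathrm{fam}(F)$ for some $i\in F$, which holds for all $F$ when the DAG is complete.*

*Proof.* See Supplement A.5. ∎

The DAG of the Standard Fairness Model is complete. There, (6) determines both sharp bounds up to a constant for mediators of any type and dimension. For whole distributions, the answer is purely graphical in every graph and for all state spaces.

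**Corollary 1 (Weakest link).** *Let $B\subseteq V\setminus\{A\}$ and let $\omega$ be a world. Let $t^*$ be the least $t$ such that every $G_t$-component of $B$ is reachable in $G_t$ and has a constant pattern. Under Assumption 1, the identified set of $Q_B^\omega$ has $L^1$-diameter between $ct^*$ and $Ct^*$.*

*Proof.* See Supplement A.6. ∎

The condition defining $t^*$ is the classical criterion for identifying $Q_B^\omega$ in $G_t$ (Tian & Pearl, 2002; Shpitser, 2013).

### 4.4 The exact leading term (Step 3)

A set $T$ of hidden arrows into $S$ is a *connector* of $S$ if it connects $S$ and no cause occurs in exactly one of its arrows. The only connector of a singleton is $\emptyset$.

Suppose that all variables are finite and that $p>0$ factorizes along the DAG with conditional densities $p_i$. (Otherwise, a positive $p$ is incompatible with sufficiently weak confounding.) Put $p_S^\omega=\prod_{i\in S}p_i^\omega$. Introduce an unknown admissible function $h_{S,T}^\omega$ for each cell and connector, extended to discarded patterns by the sum rule. Set

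$$\ell_B^{\omega,D}=\sum_{S\subseteq B}\ \sum_{T:\,T\cap D=\emptyset}h_{S,T}^\omega/p_S^\omega .$$

For fixed $\beta_r>0$, consider the linear program

$$\Lambda=\max_h\sum_{B,\omega}\int f_{B,\omega}\,p_B^\omega\,\ell_B^{\omega,\emptyset}\,d\mu\quad\text{s.t.}\quad\begin{cases}\ell_V^{\omega,\emptyset}=0&\text{for constant }\omega,\\|\ell_B^{\omega,D\cup r}-\ell_B^{\omega,D}|\le\beta_r&\text{for all }r,D,B,\omega.\end{cases}\tag{7}$$

**Theorem 3 (Sharp bounds to first order).** *In the marginal model with $\log\Gamma_r=\varepsilon\beta_r$,*

$$\Phi^\pm=\Phi_0\pm\varepsilon\Lambda+O(\varepsilon^2)\qquad(\varepsilon\to0),$$

*where $\Phi_0$ is the value of the effect without confounding.*

*Proof.* See Supplement A.7. ∎

## 5 Building a fair prediction model in arbitrary graphs

Let $f\in L^2(p)$ be a predictor that uses a fixed subset of the variables. Consider a fairness effect $\Phi(f)$ in which each $f_{B,\omega}$ is a linear combination of the functions $f(a,\cdot)$, with coefficients determined by $p$. DE, IE and SE have this form. Several effects are handled by imposing one constraint for each.

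The *worst-case unfairness* $\mathrm{WC}(f)$ is the supremum of $|\Phi(f)|$ over compatible SCMs. With $C$ from (6), define the surrogate

$$\Psi(f)=|\Phi_0(f)|+C\sum_{\mathcal F}\tau_{\mathcal F}\|g_{\mathcal F}(f)\|_1 .$$

Call a cell *identified* if its pattern is constant and its vertex set is reachable in $G$. These are exactly the cells with $\tau_\sigma=0$, and their coordinates are explicit functions of $p$ (Lemma 2). Let $\theta^\circ$ have these coordinates on identified cells and be zero elsewhere. Let $\Phi^\circ$ and $g^\circ_{\mathcal F}$ denote (2) and (5) evaluated at $\theta^\circ$.

**Theorem 4 (Certifiably fair predictors).** *Under Assumption 1:*

1. *$\mathrm{WC}(f)=0$ if and only if $\Phi^\circ(f)=0$ and $g_{\mathcal F}^\circ(f)=0$ for every family $\mathcal F$ of unidentified cells. These equations do not involve $\Gamma$. Under squared loss, the best such predictor is the $L^2(p)$-projection of the regression function onto their solution space.*
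2. *Let the DAG be complete or the state spaces finite. Then $\mathrm{WC}\le\Psi\le C_1\mathrm{WC}$ for a constant $C_1\ge1$. Fix a convex risk and a convex class that contains a predictor with $\mathrm{WC}=0$, and let $R(\rho)$ be the infimal risk subject to $\mathrm{WC}\le\rho$. The convex program with constraint $\Psi\le\rho$ admits only predictors with $\mathrm{WC}\le\rho$, and its value $\tilde R(\rho)$ satisfies*
$$R(0)-\tilde R(\rho)\ge\big(R(0)-R(\rho)\big)/C_1 .$$

*Proof.* See Supplement A.8. ∎

Exact fairness therefore costs as much accuracy under arbitrarily weak confounding as under unrestricted confounding. Knowing that confounders are weak helps only when some tolerance is allowed.

## 6 Examples

Let $A$ be binary. Each hidden cause below has two children, and its strength is that of its weaker arrow. The DE of a predictor $f$ is observable. Up to observable terms, its IE and SE equal $\mp\Phi_1(f)/P(A=0)$, where $\Phi_1(f)=\mathbb E[f\mid\mathrm{do}(A=1)]$. We compute the width of the sharp interval for $\Phi_1$, and write $\asymp$ for equality up to constants.

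**Standard Fairness Model:** Take the complete DAG on $Z,A,M,Y$, with confounders of strengths $\gamma_{AZ},\gamma_{AM},\gamma_{AY},\gamma_{MY}$. Then $\Phi_1=\int f(1,z,m)(1+\theta_Z)(1+\theta_M)\,d\mu$, with $\tau_Z=0$ and $\tau_M=\gamma_{AM}$. Hence

$$\text{width}\asymp\gamma_{AM}\,\Big\|f(1,\cdot)-\int f(1,\cdot)\,d\mu_M\Big\|_1 .$$

The other three confounders are irrelevant to the predictor. By Corollary 1, the law of $(Z,M_0,Y_{1,M_0})$ is uncertain to order $\max\{\gamma_{AM},\gamma_{AY},\gamma_{MY}\}$.

**Education and credit score:** Let $A\to M_1\to M_2$, and let $A$ and $M_j$ share a cause of strength $\gamma_j$. Then $\tau_{M_1}=\gamma_1$. The set $\{M_2\}$ is reachable once either cause is deleted, so $\tau_{M_2}=\min\{\gamma_1,\gamma_2\}$. For $f=f(m_1,m_2)$, put $\bar f=\int fQ_{M_2}\,d\mu_{M_2}$, computed at the anchor. Then

$$\text{width}\asymp\gamma_1\Big\|\bar f-\int\bar f\,d\mu_{M_1}\Big\|_1+\min\{\gamma_1,\gamma_2\}\,\Big\|f-\int f\,d\mu_{M_2}\Big\|_1 .$$

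If the second cause is absent, $f$ is certifiably fair exactly when $\mathbb E[f\mid M_1]$ is constant.

**Parallel mediators:** Replace $M_1\to M_2$ by $A\to M_2$. Let $f=f_1(m_1)f_2(m_2)$, where the factors are nonzero and have mean zero under $\mathrm{do}(A=1)$ in the anchor. Only the family containing both mediators contributes to (6), and the width has order $\gamma_1\gamma_2$.

## 7 Discussion

**Applicability:** Any finite treatment can take the role of $A$, so the results apply to sensitivity analysis beyond fairness. Evaluating (6) requires one fitted SCM and thresholds computed from the graph.

**Limitations:** All statements concern the population distribution. The constants are not optimized and grow quickly with $n$. For continuous variables in an incomplete DAG, the two norms in (6) need not be equivalent. Our worlds distinguish paths by their first edge, so effects with a recanting witness are not covered. Neither are distributions that violate Assumption 1.

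**Conclusion:** The removal procedure that decides whether a fairness effect is identifiable also determines how uncertain the effect is, once it is run on the thresholded graphs $G_t$. The same calculus tells a developer which predictors can be certified.

## Supplement A: Proofs

We omit $\omega$ when it is fixed.

### A.1 Coordinates and reachability

*Proof of Lemma 1.* Write $k_i=1+(k_i-1)$, expand, and apply the moment–cumulant formula. This gives (4). A joint cumulant vanishes if its arguments split into two independent groups, so $\kappa_S=0$ for disconnected $S$. Multilinearity and $\int(k_i-1)\,d\mu_i=0$ give the sum rule. They also give admissibility, since for a head $h\neq A$ only the factor $k_h$ depends on $x_h$.

For a protected cell, the second identity in (4) expresses $\kappa_S$ as $\theta_\sigma$ minus products of cumulants of disjoint proper subsets. For other cells, $\kappa_S=\theta_\sigma$. Discarded patterns follow from the sum rule. Induction on $|S|$ gives the polynomials. ∎

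The same recursion assigns *formal* quantities $\kappa',q',Q'$ satisfying (4) to any vector $\theta'$ of admissible functions. The formal cumulants are admissible by induction. Indeed, in a packing that covers $H(S)$, a head $h\ne A$ lies in exactly one block and is a head of that block, and no other block depends on $x_h$. Inclusion–exclusion in (4) gives, also for formal quantities,

$$q_B=\sum_{J\subseteq H(B)}(-1)^{|J|}Q_{B\setminus J}.\tag{8}$$

A removable vertex stays removable when other vertices or hidden arrows are deleted. So reachability can be tested greedily, and $B$ is reachable in $G_t$ for all $t\ge v_B$. If $B$ is reachable, then so is $B\setminus J$ for $J\subseteq H(B)$. So is each component of $B$: remove the other components in reverse topological order.

### A.2 The outer box

The next lemma uses the factorization of Tian & Pearl (2002).

**Lemma 2.** *Consider two SCMs on the same graph, one of them with positive mechanisms. Suppose the ratio of their observed densities lies in $[e^{-s},e^s]$ almost everywhere. Then, for reachable $B$ and constant $\omega$, the logarithms of their functions $Q_B^\omega$ differ by at most $(2n)^ns$ almost everywhere.*

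*Proof.* Regard the constant value of $\omega$ as the variable $x_A$, and fix a topological order. Let $B_{\le i}$ and $B_{<i}$ be the initial segments of $B$. Their functions $Q$ are obtained from $Q_B$ by integrating out the later variables of $B$. Since $Q$ factorizes over components, each component $S$ of $B$ satisfies

$$Q_S=\prod_{i\in S}Q_{B_{\le i}}/Q_{B_{<i}} .$$

If $h\in S$ is removable, then $Q_{B\setminus h}=(\int Q_S\,d\mu_h)\prod_{S'\ne S}Q_{S'}$, where $S'$ ranges over the other components. Integration preserves bounds on ratios. Hence each of the at most $n$ removals multiplies the bound on the log-ratio by at most $2n$. ∎

*Proof of Theorem 1(1).* In a compatible SCM, (3) and $Q_B^D\le K^n$ give $|Q_B^{D\cup r}-Q_B^D|\le C\gamma_r$. Cumulants are polynomials in the $Q_B$. For $|S|\ge2$, cutting all arrows with $\gamma_r\le w_S$ makes $\kappa_S$ vanish. Therefore

$$|\kappa_S^{D\cup r}-\kappa_S^D|\le C\gamma_r,\qquad|\kappa_S^D|\le Cw_S\qquad\text{for all }S,D,r.\tag{9}$$

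This settles the unprotected cells.

For a protected cell, put $t=v_S<1$. Cut all arrows with $\gamma_r\le t$, both in the anchor and in the other SCM. For these arrows $\gamma_r=\log\Gamma_r$, so each $Q_B$ changes by a factor of at most $e^{|\mathcal R|t}$. We obtain two SCMs on $G_t$ whose observed log-densities differ by at most $2|\mathcal R|t$. The sets $S\setminus J$ with $J\subseteq H(S)$ are reachable in $G_t$. Apply Lemma 2 and undo the cuts to get $|Q'_{S\setminus J}-Q_{S\setminus J}|\le Ct$. Now use (8). ∎

### A.3 Changing one cumulant at a time

**Lemma 3.** *Let $|\phi_i(x_{\mathrm{fam}(i)})|\le1$ for $i\in F$, and center $\prod_{i\in F}\phi_i$ in $H(F)\setminus\{A\}$. The result is a sum of at most $2^n$ products $\prod_{i\in F}\phi_i'$. For $i\ne A$, we have $|\phi_i'|\le2$ and $\int\phi_i'\,d\mu_i=0$, while $\phi_A'$ is $\phi_A$ times an indicator. Each $\phi_i'$ is a function of $x_{\mathrm{fam}(i)}$ obtained from $\phi_i$ by a fixed linear operation.*

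*Proof.* Centering in a head $h$ acts only on $\phi_h$. For a vertex $i\ne A$ that is not a head, choose a set $I$ with $1/3\le\mu_i(I)\le2/3$ and put

$$\phi_i^I=\phi_i1_I(x_i)-\frac{1_{I^c}(x_i)}{\mu_i(I^c)}\int_I\phi_i\,d\mu_i .$$

This function is centered in $i$ and bounded by 2, and $\phi_i=\phi_i^I1_I(x_i)+\phi_i^{I^c}1_{I^c}(x_i)$. Move the last two indicators into the factor of a child of $i$ in $F$. Multiplying a factor by a function of a parent preserves its centering. Repeat for all such $i$. ∎

An *$S$-expansion* of a function $g$ is a countable representation

$$g=\sum_j\lambda_j\,\mathbb E\prod_{i\in S}\phi_{ij}\big(x_{\mathrm{fam}(i)},(\xi_{ej})_{e:(e,i)\in\mathcal R}\big),\qquad|\phi_{ij}|\le1,\tag{10}$$

with independent $\xi_{ej}$. Its *cost* is $(\sum_j|\lambda_j|^{1/n})^n$. Cutting the arrows in $D$ in (10) defines a function $g^D$. Let $\bar g^D$ be $g^D$ centered in $H(S)\setminus\{A\}$.

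**Lemma 4.** *Let $\sigma=(S,\omega)$ be a cell and $T$ a connector of $S$. Let $g$ be admissible, with an $S$-expansion of cost $\lambda$. In any SCM, one can append independent components to the hidden variables and add a term $\psi_i$ to each $k_i$ such that:*

- *$\int\psi_i\,d\mu_i=0$ and $|\psi_i|\le C\lambda^{1/|S|}$;*
- *for every $D$, the cumulant $\kappa_S^{\omega,D}$ increases by $\bar g^D\,1\{T\cap D=\emptyset\}$, and the cumulants of all other cells are unchanged.*

*Proof.* Apply Lemma 3 to every term of (10). This leaves $g$ unchanged, replaces $g^D$ by $\bar g^D$, and multiplies the cost by at most a constant. We may thus assume that all $\lambda_j\ge0$ and that each $\phi_{ij}$ with $i\ne A$ is centered in $i$.

For each $j$ and each cause $e$ occurring in $T$, draw signs $s_{rj}$ for the arrows $r\in T$ leaving $e$, uniformly subject to their product being 1. Every proper subfamily of these signs is independent and uniform. Append the signs and the $\xi_{ej}$ to the corresponding $U_e$. For $i\in S$, put

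$$\psi_{ij}=\lambda_j^{1/|S|}\,\chi_i\,\phi_{ij}\prod_{r\in T\text{ into }i}s_{rj},\qquad\psi_i=\sum_j\psi_{ij},$$

and put $\psi_{ij}=0$ for $i\notin S$. Here $\chi_i=1\{x_A=\omega_i\}$ for a child of $A$. Further, $\chi_A=1\{x_A=\omega_A\}-1\{x_A=b\}$, where $b$ is the discarded value, and $\chi_i=1$ otherwise. The first claim follows from $\sum_j\lambda_j^{1/|S|}\le(\sum_j\lambda_j^{1/n})^{n/|S|}$.

Fix $j$. If $\emptyset\ne B\subsetneq S$, some cause has arrows of $T$ into both $B$ and $S\setminus B$. Hence $\mathbb E\prod_{i\in B}\psi_{ij}=0$, whichever arrows are cut. For $B=S$, the product of the signs is 1 if $T\cap D=\emptyset$ and has mean zero otherwise. So the only joint cumulant of $(\psi_{ij})_i$ with distinct indices that can be nonzero is that of $S$, and it equals the corresponding moment.

These vectors are independent of each other and of the original mechanisms. Cumulants of independent vectors add, and the series converge uniformly. The factors $\chi_i$ select $\omega$ among the retained patterns. This proves the second claim. ∎

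### A.4 The inner box

Let $\|\delta_\sigma\|_\otimes\le\varepsilon\tau_\sigma$ with $\varepsilon\le1$. Primes denote the formal quantities of $\theta+\delta$, and $\Delta$ denotes their difference from those of the anchor. Constants do not depend on $\varepsilon$.

**Scales.** For $t\in(0,1]$, write $g\in\mathcal O(S,t,\varepsilon)$ if $g$ has an $S$-expansion with the following property.

- *Marginal model:* the cost is at most $C\varepsilon$, and $|g^D|\le C\varepsilon t$ and $|g^{D\cup r}-g^D|\le C\varepsilon\gamma_r$ for all $D,r$.
- *Latent model:* the cost is at most $C\varepsilon t$, and changing $\xi_{ej}$ moves $\phi_{Aj}$ by at most $\gamma_{(e,A)}/t$ (if $A\in S$).

For $t=0$, the notation means $g=0$. We use the following rules a number of times that is bounded in terms of $G$ and $|\mathcal X_A|$.

**(P1)** The class is closed under sums and differences, and it grows with $S$ and $t$. For sums, concatenate the expansions. To enlarge $S$, add factors equal to 1. To pass from $s$ to $t>s$ in the latent model, multiply $\phi_{Aj}$ by $s/t$ and $\lambda_j$ by $t/s$ if $A\in S$. Otherwise no change is needed.

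**(P2)** For disjoint $S,S'$, we have $\mathcal O(S,t,\varepsilon)\cdot\mathcal O(S',t',1)\subseteq\mathcal O(S\cup S',\min\{t,t'\},\varepsilon)$. To see this, multiply the expansions using independent $\xi$. Costs multiply, and each arrow enters at most one of the two sets.

**(P3)** $\delta_\sigma\in\mathcal O(S,\tau_\sigma,\varepsilon)$, because its expansion involves no $\xi$.

**(P4)** The anchor satisfies $\kappa_S\in\mathcal O(S,w_S,1)$. A cumulant is a linear combination of products of moments over disjoint blocks. This is an $S$-expansion in which $\xi_e$ holds one copy of $U_e$ per block, and its cut version is $\kappa_S^D$. In the marginal model, (9) now applies.

In the latent model, changing $u_e$ moves $k_A$ by at most $K\gamma_{(e,A)}$, which suffices if $w_S=1$. If $0<w_S<1$, then $A\in S$. Obtain $\tilde k_A$ from $k_A$ by freezing all hidden arguments of strength at most $w_S$. The cumulant with $\tilde k_A$ in place of $k_A$ vanishes, so by multilinearity we may use $k_A-\tilde k_A$ as the factor of $A$. It is bounded by $Cw_S$ and moves by at most $C\gamma_{(e,A)}$ with $u_e$. Dividing it by $Cw_S$ gives the required expansion.

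**The formal changes have the right scale.** We prove by induction on $|B|$ that

$$\Delta\kappa_B^\omega\in\mathcal O(B,w_B,\varepsilon)\quad\text{for all patterns},\tag{11}$$

$$\Delta Q_B^\omega\in\mathcal O(B,v_B,\varepsilon)\quad\text{for constant patterns}.\tag{12}$$

Assume both for proper subsets $S$ of $B$. By the rules above, $\kappa_S,\kappa_S'\in\mathcal O(S,w_S,1)$ and $Q_S,Q_S'\in\mathcal O(S,1,1)$.

Fix a constant pattern. Since $v_{B\setminus J}\le v_B$ for $J\subseteq H(B)$, identity (8) and the induction hypothesis give

$$\Delta Q_B-\Delta q_B\in\mathcal O(B,v_B,\varepsilon).\tag{13}$$

With $t=\max\{v_B,w_B\}$, we also claim that

$$\Delta Q_B-\Delta\kappa_B\in\mathcal O(B,t,\varepsilon).\tag{14}$$

If $t=1$, this follows by telescoping each product in (4) other than $\kappa_B$. If $t<1$, then $B$ splits in $G_t$ into components $B_1,\dots,B_m$ with $m\ge2$, all reachable in $G_t$. By (4),

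$$Q_B=\kappa_B+\prod_lQ_{B_l}+E,$$

where $E$ sums over the packings other than $\{B\}$ that have a block meeting two components. Such a block $S$ has $w_S\le t$. Telescoping, (11) and (P2) therefore give $\Delta E\in\mathcal O(B,t,\varepsilon)$. Since $v_{B_l}\le t$, telescoping and (12) give the same for $\Delta\prod_lQ_{B_l}$. This proves (14).

There are two cases.

- If $v_B<w_B$, the cell is protected and $\Delta q_B=\delta_\sigma\in\mathcal O(B,v_B,\varepsilon)$. Then (13) gives (12), and (14) gives (11) because $t=w_B$.
- If $w_B\le v_B$, then $\Delta\kappa_B$ equals $\delta_\sigma$, or 0 when $B$ is disconnected. This gives (11), and (14) gives (12) because $t=v_B$.

A constant pattern is discarded only when $A$ is a head of $B$. Then all patterns are constant, and $q_B$ also obeys the sum rule by (4). The same argument applies with minus the sum of the retained $\delta_\sigma$. For a retained non-constant pattern, (11) is (P3). For a discarded one, it follows from the sum rule. This completes the induction.

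Since $v_V=0$, (12) shows that the formal observed density equals $p$.

**Realization.** For each cell, let $T$ consist of the arrows into $S$ with $\gamma_r\ge w_S$, omitting causes that occur only once. This is a connector. Starting from the anchor, apply Lemma 4 to each cell with $g=\Delta\kappa_S^\omega$ and the expansion from (11). The mechanisms change by at most $C\varepsilon^{1/n}$, so for small $\varepsilon$ they are densities bounded by $K$. The new SCM has cumulants $\kappa'$. Hence it has coordinates $\theta+\delta$ and generates $p$. It remains to check the sensitivity constraints.

*Marginal model.* Let $d^D=\bar g^D1\{T\cap D=\emptyset\}$ be the change in a cumulant. Then $|d^D|\le C\varepsilon w_S$. Also $|d^{D\cup r}-d^D|\le C\varepsilon\gamma_r$. For $r\in T$ this holds because $w_S\le\gamma_r$, and for $r\notin T$ by the definition of $\mathcal O$.

Every monomial of $\Delta Q_B^D$ contains such a factor $d^D$. By (9), $\Delta Q_B^D$ is at most $C\varepsilon$ in absolute value and moves by at most $C\varepsilon\gamma_r$ when $r$ is cut. The anchor has $Q_B^D\ge\eta^n$, and $Q_B^D$ moves by at most $C\gamma_r$. So $\log(1+\Delta Q_B^D/Q_B^D)$ moves by at most $C\varepsilon\gamma_r$. For small $\varepsilon$, this is within the slack $\eta\log\Gamma_r$, and (3) holds.

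*Latent model.* For a cell with $A\in S$, rescale the terms of Lemma 4: multiply every $\psi_i$ by $w_S^{-1/|S|}$, and multiply $\psi_A$ by a further factor $w_S$. The cumulants are unaffected. As the cost is at most $C\varepsilon w_S$, we still have $|\psi_i|\le C\varepsilon^{1/n}$, and now $|\psi_A|\le C\varepsilon^{1/n}w_S$.

Let $r=(e,A)$. Changing the enlarged variable $U_e$ moves $\psi_A$ by at most $C\varepsilon^{1/n}\gamma_r$. For $r\in T$ this holds because $w_S\le\gamma_r$. For $r\notin T$, only the factors $\phi_{Aj}$ move, each by at most $\gamma_r/w_S$. Sum over cells. Since $k_A\ge\eta$ and $k_A$ moves by at most $K\gamma_r$, the function $\log(k_A'/k_A)$ moves by at most $C\varepsilon^{1/n}\gamma_r$. For small $\varepsilon$, this is again within the slack.

This proves Theorem 1(2). ∎

### A.5 Proof of Theorem 2

For admissible $\delta$, Lemma 1 gives the exact expansion

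$$\Phi(\theta+\delta)-\Phi(\theta)=\sum_{\mathcal F}\int g_{\mathcal F}\prod_{\sigma\in\mathcal F}\delta_\sigma\,d\mu .\tag{15}$$

We may insert $\Pi_F$ here because it is self-adjoint and fixes $\prod_{\sigma\in\mathcal F}\delta_\sigma$, which is admissible for $F$. Theorem 1(1) now gives the upper bound.

For the lower bound, fix $\mathcal F$. The function $g_{\mathcal F}$ is centered in $H(F)\setminus\{A\}$. By Lemma 3, there are therefore factors $|\phi_i|\le1$, each centered in $i$ for $i\ne A$, with

$$\Big|\int g_{\mathcal F}\prod_{i\in F}\phi_i\,d\mu\Big|\ge c\|g_{\mathcal F}\|_\square .$$

Take independent uniform signs $s_\sigma$. Put $\delta_\sigma=s_\sigma c\tau_\sigma\prod_{i\in S}\phi_i$ for $\sigma=(S,\omega)\in\mathcal F$, and $\delta_\sigma=0$ for other cells. By Theorem 1(2), every choice of signs is realized by a compatible SCM.

Let $X$ be the resulting value of (15). Then $\mathbb EX=0$ and

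$$\mathbb E|X|\ge\Big|\mathbb E\,X\prod_{\sigma\in\mathcal F}s_\sigma\Big|\ge c\,\tau_{\mathcal F}\|g_{\mathcal F}\|_\square .$$

Both $\max X$ and $-\min X$ are at least $\mathbb E|X|/2$. The number of families is bounded, so (6) follows.

The test products include the indicators of all rectangles in $x_{\mathrm{fam}(F)}$. Hence the norms vanish together and are equivalent on finite spaces. If $\mathrm{fam}(i)=\mathrm{fam}(F)$, take $\phi_i=\operatorname{sign}g_{\mathcal F}$. In a complete DAG, the last vertex of $F$ has this property. ∎

### A.6 Proof of Corollary 1

The upper bound is trivial if $t^*=1$. Otherwise, cut all arrows with $\gamma_r\le t^*$. Then $Q_B$ factorizes over reachable components with constant patterns, and Lemma 2 applies to each as in Supplement A.2.

For the lower bound, let $t^*>0$, and let $\zeta\in(0,1)$ be a small constant. One of the intervals $(\zeta^{m+1}t^*,\zeta^mt^*)$, $0\le m\le|\mathcal R|$, contains no strength $\gamma_r$. Write it as $(\zeta t,t)$. The graph $G_u$ is the same for all $u\in[\zeta t,t)$. Let $B_1,B_2,\dots$ be the components of $B$ in this graph. Since $\zeta t<t^*$, one of them, say $B_1$, is unreachable or has a non-constant pattern. So the cell $\sigma=(B_1,\omega)$ has $\tau_\sigma\ge t$.

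By Theorem 1(2), we can change $\theta_\sigma$ alone by a product $\delta$ of centered factors with $\|\delta\|_1\ge ct$. This changes $Q_{B_1}$ by $\delta$ and leaves the other $Q_{B_l}$ unchanged. Cutting the arrows with $\gamma_r\le\zeta t$ shows that $|Q_B-\prod_lQ_{B_l}|\le C\zeta t$ in every compatible SCM. Hence $\|\Delta Q_B\|_1\ge(c\eta^n-C\zeta)t$. Choose $\zeta$ small and use $t\ge\zeta^{|\mathcal R|}t^*$. ∎

### A.7 Proof of Theorem 3

Use the anchor $k_i=p_i$. In this proof, implied constants may depend on $p$, $\beta$ and the effect. Suppose the cumulants of an SCM differ from those of the anchor by

$$\Delta\kappa_S^D=\varepsilon\sum_{T:\,T\cap D=\emptyset}h_{S,T},\qquad h=O(1).\tag{16}$$

Then (4) gives

$$\log Q_B^D=\log p_B+\varepsilon\ell_B^D+O(\varepsilon^2).\tag{17}$$

**Upper bound.** Take a compatible SCM. Möbius inversion in the set of uncut arrows into $S$ gives a representation (16) over all sets $T$ of such arrows. The coefficient vanishes if $T$ does not connect $S$, because then no subset of $T$ does. It also vanishes if some cause occurs in exactly one arrow $r$ of $T$, because cutting $r$ then makes no difference within subsets of $T$. So only connectors occur.

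The coefficients are admissible and obey the sum rule. They are $O(1)$, by (9) for $|S|\ge2$ and by Theorem 1(1) for singletons. By (17), $h$ satisfies the constraints of (7) up to $O(\varepsilon)$. If $\Lambda$ is finite, linear programming duality bounds its objective by $\Lambda+O(\varepsilon)$. Thus $\Phi^+\le\Phi_0+\varepsilon\Lambda+O(\varepsilon^2)$.

**Lower bound.** Let $h$ be feasible and let $0\le\varepsilon'\le\varepsilon$. On finite spaces, each $h_{S,T}$ has a finite expansion without $\xi$. For small $\varepsilon$, Lemma 4 therefore yields an SCM satisfying (16) with $\varepsilon'$ in place of $\varepsilon$. By (17), its observed density is $p\,e^{O(\varepsilon^2)}$. By Lemma 2 and (8), the functions $q_S$ of its identified cells are within $O(\varepsilon^2)$ of those of the anchor.

In order of increasing $|S|$, change the cumulants of these cells so that the $q_S$ agree exactly. By (4), the changes are admissible and $O(\varepsilon^2)$, and Lemma 4 realizes them. Induction using (8) and factorization over components then shows that $Q_B$ agrees with the anchor for all reachable $B$ and constant $\omega$. In particular, the SCM generates $p$.

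Cutting $r$ now changes $\log Q_B^D$ by at most $\varepsilon'\beta_r+C_2\varepsilon^2$, where $C_2$ does not depend on $\varepsilon'$. With $\varepsilon'=\varepsilon-C_2\varepsilon^2/\min_r\beta_r$, the SCM is compatible. Its effect is $\Phi_0$ plus $\varepsilon$ times the objective at $h$, up to $O(\varepsilon^2)$.

The first part showed that $h=O(1)$ in every compatible SCM, so $\Phi^+-\Phi_0=O(\varepsilon)$. Hence (7) is bounded and has a maximizer, which gives the lower bound. Replacing $h$ by $-h$ gives the statement for $\Phi^-$. ∎

### A.8 Proof of Theorem 4

(1) Let $\mathcal D$ be the space of admissible vectors that vanish on identified cells, and fix any $\vartheta\in\theta^\circ+\mathcal D$. The polynomial functional $\Phi$ vanishes on all of $\theta^\circ+\mathcal D$ if and only if, at $\vartheta$, both $\Phi$ and all $g_{\mathcal F}$ for families of unidentified cells vanish. Sufficiency is expansion (15) at $\vartheta$. Necessity follows from the sign argument of Supplement A.5.

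By Theorem 2, $\mathrm{WC}(f)=0$ is equivalent to this condition at $\vartheta=\theta$. It is therefore equivalent to the condition at $\vartheta=\theta^\circ$. The side lengths no longer appear. The parameters $\Gamma$ do affect whether $q_S$ or $\kappa_S$ is used for an unidentified cell. However, such a change of coordinates maps $\theta^\circ+\mathcal D$ bijectively to itself, so we may fix the choice $\kappa_S$ for all of them.

The equations are bounded and linear in $f$, and $\eta^n\le p\le K^n$. Their solutions form a closed subspace of $L^2(p)$, and the claim on squared loss follows.

(2) Theorem 2 and the equivalence of the norms give $\mathrm{WC}\le\Psi\le C_1\mathrm{WC}$. Hence $\tilde R(\rho)\le R(\rho/C_1)$. Both $\Psi$ and $\mathrm{WC}$ are seminorms, so the program is convex and $R$ is a convex function. Therefore

$$R(\rho/C_1)\le(1-1/C_1)\,R(0)+R(\rho)/C_1,$$

which is the claim. ∎
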